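# The Optimal Accuracy Exponent for Highly Smooth Convex Black-Box Optimization in High Dimension: the $\ell_1$-Ball, Worst-Case Polytopes and High Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function of $d$ variables from values observed with Gaussian noise. The function has a Lipschitz gradient and is Hölder smooth of order $\beta>2$. Kernel methods reach accuracy $\varepsilon$ with a number of calls proportional to $\varepsilon^{-2-2/(\beta-1)}$, whereas the best known lower bounds have the exponent $2+2/\beta$. We prove lower bounds with the exponent $\omega=2+\min\{1,2/(\beta-1)\}$ and match them in three settings. Let the problem constants equal one, let $\varepsilon$ be small, let $d\ge\varepsilon^{-3}$, and allow queries outside the feasible set. On the $\ell_1$-ball and the simplex, expected error $\varepsilon$ costs $\Theta(d\varepsilon^{-\omega})$ calls for $\beta\ge3$, and the same up to a factor $\log d$ for $\beta<3$. On the worst polytope with $m$ vertices it costs $\Theta(d\varepsilon^{-\omega}\log m)$, provided $(d/\varepsilon)^{12}\le m\le\exp(d\varepsilon^3)$. Without constraints, failure probability $e^{-d}$ costs $\Theta(d^2\varepsilon^{-\omega})$. The unconstrained complexity for the expected error remains open.

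## 1 Introduction

In a black-box optimization problem a method learns about the objective only by asking for its values, and the answers are noisy. The usual remedy is to estimate the gradient by finite differences and pass the estimate to a first-order method. A long difference step suppresses the noise but creates bias. Polyak and Tsybakov [15] showed that, for a function of smoothness order $\beta$, a kernel reduces the bias of a step $h$ to order $h^{\beta-1}$.

For a convex objective this bias must be of order $\varepsilon$. The resulting oracle complexity is
$$T=O\big(d^2\varepsilon^{-2-2/(\beta-1)}\big).$$
Lobanov, Bashirov and Gasnikov [10] combined this rate with Nesterov acceleration and batching. They noted that no matching lower bound was known, either for the number of calls or for the admissible noise.

It is not evident that the exponent should be optimal. A smooth perturbation of width $h$ changes the gradient by $h^{\beta-1}$, but it changes the value only by $h^\beta$, and the error is measured in values. This suggests the exponent $2+2/\beta$, which is where the existing lower bounds stop [11]. To go further, a slope that is visible only in a ball of radius $h$ must determine a minimizer at distance one, and the function must remain convex and highly smooth. We construct such a function.

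### 1.1 Our contribution

In this summary the smoothness constants, the radius and the noise variance equal one, $\varepsilon$ is small, and $d\ge\varepsilon^{-3}$. Put
$$\omega=2+\min\Big\{1,\frac2{\beta-1}\Big\}.$$

- On the $\ell_1$-ball and the simplex, expected error $\varepsilon$ requires $\Omega(d\varepsilon^{-\omega})$ calls. We match this up to a constant for $\beta\ge3$, and up to $\log d$ for $2<\beta<3$. On these sets the kernel exponent is therefore optimal for $\beta\ge3$, and smoothness of order up to three does not improve on the exponent $3$ of ordinary smooth problems.
- For $(d/\varepsilon)^{12}\le m\le\exp(d\varepsilon^3)$, the worst polytope with $m$ vertices in the unit ball has complexity $\Theta(d\varepsilon^{-\omega}\log m)$. In sufficiently high dimension the exponent $\omega$ thus occurs with every dimension factor $d^{1+\kappa}$, $0<\kappa<1$.
- For the unconstrained problem and failure probability $\alpha\le e^{-d}$, the complexity is $\Theta(d\varepsilon^{-\omega}\log(1/\alpha))$. For $\alpha=e^{-d}$ and $\beta\ge3$ this is the rate of [10].
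- On the $\ell_1$-ball and the simplex with $\beta\ge3$, the maximum admissible level of deterministic noise is $\Theta(\varepsilon^{\beta/(\beta-1)})$ for budgets between $Cd\varepsilon^{-\omega}$ and $cd^2\varepsilon^3$.

The theorems below also give the dependence on the problem constants.

### 1.2 Related works

**Kernel approximation.** Upper bounds under higher-order smoothness were developed in [2, 3, 6, 10, 12, 15]. For strongly convex functions the rate $d^2\varepsilon^{-\beta/(\beta-1)}$ is now known to be optimal [11, 20]. Our upper bounds combine standard tools: kernel estimators, ball smoothing [8], exponential weights, and the square-root regularizer from multi-armed bandits [1, 5].

**Oracle complexity in the convex case.** Shamir [18] proved a lower bound of order $d^2\varepsilon^{-2}$. Rajaraman and Han [16] improved it for Lipschitz functions by hiding a narrow valley. The closest work to ours is that of Loginov et al. [11]. For the unconstrained problem they prove the lower bound $\min\{d^{5/2}\varepsilon^{-2},d^2\varepsilon^{-2-2/\beta}\}$ and the upper bound $d^2\varepsilon^{-\omega}$. On the $\ell_1$-ball, with smoothness measured in the $\ell_1$-norm, they prove the upper bound $d\log^2(2d)\,\varepsilon^{-2-2/(\beta-1)}$ and, for a restricted range of $\varepsilon$, the lower bound $d\varepsilon^{-2-2/\beta}$. Euclidean smoothness implies smoothness in the $\ell_1$-norm, so our lower bound applies under either definition. Some assumption of large dimension is necessary, because in fixed dimension the exponent is $2$ up to logarithms; see [13] for a recent bound.

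**Noise level and hiding arguments.** Risteski and Li [17] and Pasechnyuk-Vilensky et al. [14] bound the admissible noise by comparing a function that has a hidden direction with a radial reference function. We follow this scheme, but their functions are not designed for higher-order smoothness. On the $\ell_1$-ball, [11] shows that the level $\varepsilon^{\beta/(\beta-1)}$ can be tolerated. Our proof for polytopes uses two further known ideas: bounding mutual information by a logarithmic Sobolev inequality [4], and replacing a prior by a random code [9].

### 1.3 Paper organization

Section 2 states the problem. Section 3 gives the upper bounds. Section 4 constructs the hard function and proves the lower bounds. Sections 5 and 6 discuss the results. The appendices contain standard facts and the proof of the upper bounds.

## 2 Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and for the induced norm of a multilinear form. The $\ell_p$-ball of radius $R$ is $B_p(R)$, and $\Sigma(R)=\operatorname{conv}\{Re_1,\dots,Re_d\}$ is the simplex. The letters $c$ and $C$ denote positive constants, respectively small and large enough, that depend only on $\beta$.

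We consider
$$f^*=\min_{x\in Q}f(x).$$
The set $Q$ is either a known compact convex subset of $B_2(R)$ or the whole space $\mathbb R^d$. In the second case we assume that $f$ has a minimizer in $B_2(R)$.

### 2.1 Assumptions on the objective function

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ satisfies $0\preceq\nabla^2f\preceq LI$ and $\|\nabla f(0)\|\le LR$.

**Assumption 2.** Let $\beta>2$ and $l=\lceil\beta\rceil-1$. The function $f$ is $l$ times differentiable, and
$$\|D^lf(x)-D^lf(y)\|\le L_\beta\|x-y\|^{\beta-l}\qquad\text{for all }x,y\in\mathbb R^d.$$

Assumption 2 implies the Taylor remainder condition of [10].

### 2.2 Assumptions on the oracle

A call at $x$ returns
$$\tilde f(x)=f(x)+\xi+\delta(x).$$
Here $\xi\sim N(0,\sigma^2)$ is drawn independently at each call, and $\delta$ is an unknown Borel function with $|\delta|\le\Delta$. Unless stated otherwise, $\Delta=0$. Gaussian noise is a special case of the noise allowed in [10].

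A method may be randomized. It makes $T$ adaptive calls anywhere in $\mathbb R^d$ and returns $\hat x\in Q$. It is *$\varepsilon$-accurate* if $\mathbb E f(\hat x)-f^*\le\varepsilon$ for every admissible problem. It is *$(\varepsilon,\alpha)$-accurate* if $\mathbb P(f(\hat x)-f^*>\varepsilon)\le\alpha$ for every admissible problem. We always take $0<\alpha\le1/4$. The least budgets of such methods are $T_Q(\varepsilon)$ and $T_Q(\varepsilon,\alpha)$.

All bounds are expressed through
$$b=\max\{2,\beta-1\},\qquad h=\max\Big\{\Big(\frac{\varepsilon}{LR^2}\Big)^{1/2},\Big(\frac{\varepsilon}{L_\beta R^\beta}\Big)^{1/b}\Big\},\qquad \mathcal T=\frac{d\sigma^2}{\varepsilon^2h^2}.\tag{1}$$
If $L=L_\beta=R=\sigma=1$ and $\varepsilon\le1$, then $h=\varepsilon^{1/b}$ and $\mathcal T=d\varepsilon^{-\omega}$.

### 2.3 The main idea

The quadratic $\|x\|^2-2x_ix_j$ has a flat valley along $e_i+e_j$. The valley is hard to locate, since a query must involve both hidden coordinates to notice it. We tilt its floor by a slope of order $h^2$. A linear tilt would be easy to detect at the vertex $e_i$, so we cut the tilt off outside a cone around the valley and a ball of radius $h$.

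At distance $\lambda\ge h$ from the origin, the cutoff creates negative curvature of order $h^2/\lambda$. We repair this by dividing the quadratic by a concave radial function. The division keeps the valley flat, adds curvature of order $\lambda$ where the cutoff acts, and uses no information about $i$ and $j$. The minimum then has depth of order $h^2$, while a single coordinate shows a signal of order only $h^3$.

## 3 Upper Bounds via Kernel Approximation

### 3.1 Background

Let $r$ be uniform on $[-1,1]$ and let $\mathbf e$ be uniform on the unit sphere, independently of $r$. A *kernel of order $l$* is a bounded function $K$ with $\mathbb E[rK(r)]=1$ and $\mathbb E[r^jK(r)]=0$ for $2\le j\le l$. Such kernels exist and can be chosen to depend only on $l$ [6]. We use the estimator
$$g(x)=d\,\frac{\tilde f(x+\rho r\mathbf e)-\tilde f(x-\rho r\mathbf e)}{2\rho}\,K(r)\,\mathbf e,\qquad\rho=chR.\tag{2}$$
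If $\beta>3$ and the second term attains the maximum defining $h$, we take a kernel of order $l$. Otherwise we take $K(r)=3r$.

**Lemma 1.** *For all $x,y\in B_2(2R)$,*
$$\langle\mathbb E g(x),x-y\rangle\ge f(x)-f(y)-\varepsilon/2.$$

*Proof.* By the divergence theorem, $\mathbb E g(x)=\mathbb E[rK(r)\nabla f(x+\rho ru)]$ with $u$ uniform on $B_2(1)$.

For a kernel of order $l$, Taylor's formula gives $\|\mathbb E g(x)-\nabla f(x)\|\le CL_\beta\rho^{\beta-1}\le\varepsilon/(8R)$. Convexity then gives the claim.

For $K(r)=3r$, the mean is the gradient of the convex function $\bar f(x)=\mathbb E[3r^2f(x+\rho ru)]$. It suffices to show that $E=\bar f-f$ satisfies $|E(x)-E(y)|\le\varepsilon/2$. We have
$$E(x)=\mathbb E\Big[3r^2\int_0^1(1-t)\,D^2f(x+t\rho ru)[\rho ru,\rho ru]\,dt\Big].$$
Thus $0\le E\le L\rho^2/2$. If $\beta\le3$, then also $|E(x)-E(y)|\le\frac12\rho^2L_\beta(4R)^{\beta-2}$. The first bound suffices when the first term defines $h$, and the second suffices in the remaining case. ∎

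### 3.2 Convergence results

**Theorem 1 (upper bounds).** *Let Assumptions 1 and 2 hold, with $h\le1$ and $\sigma\ge LR^2h$.*

*(a) If $Q$ is the convex hull of $m\ge2$ points of $B_2(R)$, then*
$$T_Q(\varepsilon,\alpha)\le C\,\mathcal T\log(m/\alpha),\qquad T_Q(\varepsilon)\le C\,\mathcal T\log m.$$

*(b) If $Q=\mathbb R^d$, then $T_Q(\varepsilon,\alpha)\le C\,\mathcal T\,(d+\log(1/\alpha))$.*

*(c) Let $Q$ be $B_1(R)$ or $\Sigma(R)$. Suppose that $\beta\ge3$ and $h=(\varepsilon/(L_\beta R^\beta))^{1/(\beta-1)}$. Then there is an $\varepsilon$-accurate method with at most $C\,\mathcal T$ calls, even under deterministic noise of level $\Delta\le c\,\varepsilon h$.*

The condition on $\sigma$ says that oracle noise dominates the variance of a difference quotient. Parts (a) and (b) use estimator (2) with exponential weights. Part (c) samples one coordinate at a time, which removes the logarithm and gives a noise tolerance independent of $d$. The proof is in Appendix B.

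## 4 Main Results

### 4.1 The hard function

Fix three $C^\infty$ functions on $\mathbb R$:

- $\chi$ takes values in $[0,1]$, equals $1$ on $(-\infty,1/4]$, and vanishes on $[1/2,\infty)$;
- $\theta$ takes values in $[0,1]$, equals $1$ on $(-\infty,4]$, and vanishes on $[8,\infty)$;
- $\phi$ is convex, vanishes on $(-\infty,1]$, and has derivative $1$ on $[4,\infty)$.

Let $0<\tau\le1$, let $w$ be a unit vector, and let $A$ be a symmetric matrix with $0\preceq A\preceq2I$ and $Aw=0$. Put
$$q(x)=x^\top Ax,\qquad p(x)=\|x\|^2-q(x),\qquad\lambda(x)=\sqrt{\|x\|^2+\tau^2},\qquad s(x)=5-\lambda(x).$$
On $B_2(3)$ we have $\tau\le\lambda\le4$ and $1\le s\le5$. Define
$$G(x)=\frac{q(x)}{s(x)}-\eta\tau^2\langle w,x\rangle\,\chi\Big(\frac{q(x)}{\lambda(x)^2}\Big),\tag{3}$$
$$F_w(x)=\theta(\|x\|^2)\,G(x)+\Lambda\phi(\|x\|^2),\qquad F_0(x)=\theta(\|x\|^2)\,\frac{\|x\|^2}{s(x)}+\Lambda\phi(\|x\|^2).$$
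Terms containing $\theta$ are understood to be zero outside $B_2(3)$. The reference function $F_0$ depends on neither $w$ nor $A$.

**Lemma 2.** *There are absolute constants $\eta\in(0,1]$ and $\Lambda>0$ for which the following hold.*

1. *$F_w$ is $C^\infty$ and convex, $\nabla^2F_w\preceq CI$, and $\|\nabla F_w(0)\|=\eta\tau^2$.*
2. *$F_w$ satisfies Assumption 2 with constant $C\tau^{2-b}$.*
3. *$F_w(tw)=-\eta\tau^2t$ for $0\le t\le1$, and $F_w(x)\ge-\eta\tau^2|\langle w,x\rangle|\,\mathbf 1\{\|x\|\le3\}$ for all $x$.*
4. *For all $x$,*
$$|F_w(x)-F_0(x)|\le C|p(x)|\,\mathbf 1\{\|x\|\le3\}+\tau^2|\langle w,x\rangle|\,\mathbf 1\{\|x\|\le\tau\}.\tag{4}$$

*Proof.* **Derivatives.** Write $u\in\mathcal S^k$ if $\|D^ju\|\le C_j\lambda^{k-j}$ on $B_2(3)$ for every $j\ge0$, with $C_j$ independent of $d,\tau,w,A$. Direct differentiation gives $\langle w,\cdot\rangle\in\mathcal S^1$ and $q,\lambda^2\in\mathcal S^2$. The product rule gives $\mathcal S^k\mathcal S^{k'}\subset\mathcal S^{k+k'}$.

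By the chain rule, the $j$-th derivative of $(\lambda^2)^{k/2}$ is a sum of constant multiples of the terms
$$(\lambda^2)^{k/2-n}\prod_{i=1}^nD^{j_i}(\lambda^2),\qquad j_1+\dots+j_n=j.$$
Each is $O(\lambda^{k-j})$, so $\lambda^k\in\mathcal S^k$. The same rule shows that $\mathcal S^0$ is preserved by composition with a function whose derivatives are bounded on the relevant range. Also $\mathcal S^1\subset\mathcal S^0$, since $\lambda\le4$. Hence $1/s\in\mathcal S^0$ and
$$\frac qs-\frac q5=\frac{q\lambda}{5s}\in\mathcal S^3,\qquad\langle w,\cdot\rangle\,\chi(q/\lambda^2)\in\mathcal S^1.\tag{5}$$
Since $\tau\le\lambda\le4$, it follows that
$$\|D^jG\|\le C_j\tau^{-\max\{j-3,0\}}\quad\text{on }B_2(3),\qquad j\ge0.\tag{6}$$

**Convexity of $G$.** Fix $x\in B_2(3)$ and a unit vector $v$. Put $n=x/\lambda$ and $\kappa=\langle n,v\rangle$. Then $Ds[v]=-\kappa$ and $D^2s[v,v]=-(1-\kappa^2)/\lambda$. Differentiating twice gives
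$$D^2\Big(\frac qs\Big)[v,v]=\frac2s\Big\|A^{1/2}\Big(v+\frac{\kappa\lambda}{s}\,n\Big)\Big\|^2+\frac q{s^2}\cdot\frac{1-\kappa^2}{\lambda}\ \ge0.\tag{7}$$
Where $q<\lambda^2/4$, the second term of (3) is locally linear, so $\nabla^2G\succeq0$ there.

Suppose now that $q\ge\lambda^2/4$, that is, $\|A^{1/2}n\|\ge1/2$. If $1-\kappa^2\ge1/64$, the second term of (7) is at least $\lambda/6400$. Otherwise put $v'=v-\kappa n$. Then $\|v'\|^2\le1-\kappa^2<1/64$ and $|\kappa|>0.99$, so
$$\Big\|A^{1/2}\Big(v'+\kappa\Big(1+\frac\lambda s\Big)n\Big)\Big\|\ge\frac{|\kappa|}2-\frac{\sqrt2}8\ge\frac14.$$
The first term of (7) is then at least $1/40$. In both cases (7) is at least $\lambda/6400$.

By (5), the Hessian of the second term of (3) has norm at most $C\eta\tau^2/\lambda\le C\eta\lambda$, with an absolute constant $C$. A small enough $\eta$ therefore makes $G$ convex on $B_2(3)$.

**Statements 1 and 2.** On $B_2(2)$, the function $F_w$ is a sum of two convex functions. Outside this ball, $\phi(\|x\|^2)$ has Hessian $2I$, while the Hessian of $\theta(\|x\|^2)G(x)$ is bounded by an absolute constant, by (6). A large enough $\Lambda$ makes $F_w$ convex everywhere. Clearly $\nabla F_w(0)=-\eta\tau^2w$.

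For $j\ge2$, bound (6) gives $M_j:=\sup\|D^jF_w\|\le C_j\tau^{-\max\{j-3,0\}}$. The Hölder constant in Assumption 2 is at most $(2M_l)^{l+1-\beta}M_{l+1}^{\beta-l}$. This is at most $C$ for $\beta\le3$ and at most $C\tau^{3-\beta}$ for $\beta>3$.

**Statement 3.** Use $q(tw)=0$, $q\ge0$, $\phi\ge0$ and $0\le\chi,\theta\le1$.

**Statement 4.** We have
$$F_w(x)-F_0(x)=-\theta(\|x\|^2)\Big[\frac{p(x)}{s(x)}+\eta\tau^2\langle w,x\rangle\,\chi\Big(\frac{\|x\|^2-p(x)}{\lambda(x)^2}\Big)\Big].\tag{8}$$
Deleting $p(x)$ from the argument of $\chi$ changes the bracket by at most $C\tau^2|\langle w,x\rangle||p|/\lambda^2\le C|p|$. Finally, $\chi(\|x\|^2/\lambda^2)=0$ when $\|x\|\ge\tau$. ∎

**Scaling.** Let $R_0=R$ if $Q$ is compact, and let $R_0=R/3$ if $Q=\mathbb R^d$. Put
$$\tau=C_0h,\qquad a=\frac{16\varepsilon}{\eta\tau^2},\qquad f_w(x)=aF_w(x/R_0),\qquad f_0(x)=aF_0(x/R_0).$$
By Lemma 2, the Hessian of $f_w$ is bounded by $C\varepsilon/(\tau^2R^2)$, and its Hölder constant is at most $C\varepsilon/(\tau^bR^\beta)$. By (1), these are at most $L$ and $L_\beta$ for a large enough $C_0=C_0(\beta)\ge2$.

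If $h\le c$, then $\tau$ is as small as we need, and $\|\nabla f_w(0)\|\le48\varepsilon/R\le LR$. Statement 3 shows that $f_w$ has a global minimizer in $B_2(3R_0)$. Thus $f_w$ is admissible.

From now on we record queries and outputs in units of $R_0$. We say that $x$ *misses* $w$ if $\|x\|>3$ or $|\langle w,x\rangle|\le1/4$. At such a point $f_w\ge-4\varepsilon$. If $Q$ contains $tR_0w$ for some $t\in[1/\sqrt2,1]$, then $f_w^*<-8\varepsilon$, so a miss has error above $4\varepsilon$. In that case, on the objective $f_w$,
$$\mathbb P(\hat x\text{ misses }w)\le\begin{cases}\alpha&\text{for an }(\varepsilon,\alpha)\text{-accurate method},\\ 1/4&\text{for an }\varepsilon\text{-accurate method}.\end{cases}\tag{9}$$

### 4.2 Oracle complexity and maximum noise level

**Theorem 2.** *Let $h\le c$ and $d\ge h^{-6}$. Suppose that $Q$ contains $\Sigma(R)$; this includes $\Sigma(R)$, $B_1(R)$, $B_2(R)$ and $\mathbb R^d$. Under Assumptions 1 and 2:*

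*(a) $T_Q(\varepsilon,\alpha)\ge c\,\mathcal T\log(1/\alpha)$ for every $\alpha\le1/4$, and $T_Q(\varepsilon)\ge c\,\mathcal T$.*

*(b) If $\Delta\ge C\varepsilon h$, then no method with at most $c\,d^2h^6$ calls is $\varepsilon$-accurate, even when $\sigma=0$.*

Neither statement restricts the number of iterations or the form of the method.

*Proof.* Choose a uniformly random pair $i\ne j$ and put
$$w=\frac{e_i+e_j}{\sqrt2},\qquad A=I-e_ie_j^\top-e_je_i^\top.$$
Then $0\preceq A\preceq2I$, $Aw=0$ and $p(x)=2x_ix_j$. The set $Q$ contains $R_0w/\sqrt2$, so (9) applies. For every fixed $x$,
$$\mathbb E_w\,p(x)^2\le\frac{4\|x\|^4}{d(d-1)},\qquad\mathbb E_w\langle w,x\rangle^2\le\frac{2\|x\|^2}d.\tag{10}$$

Let $P_0$ and $P_w$ be the laws of the run on $f_0$ and $f_w$. Let $\mathcal B_w$ be the event that the output misses $w$. The law $P_0$ does not depend on $w$. By (10) and Markov's inequality,
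$$\mathbb E_wP_0(\mathcal B_w)\ge1-288/d\ge3/4.\tag{11}$$

**Part (a).** By (4), (10) and $d\ge\tau^{-6}$, for every $x$,
$$\mathbb E_w(F_w(x)-F_0(x))^2\le C\Big(\frac1{d^2}+\frac{\tau^6}d\Big)\le\frac{C\tau^6}d.$$
The chain rule (A.2) therefore gives
$$\mathbb E_w\mathrm{KL}(P_0\|P_w)\le\frac{CTa^2\tau^6}{d\sigma^2}\le\frac{CT}{\mathcal T}.$$
For an $(\varepsilon,\alpha)$-accurate method, (A.3), (9) and (11) give
$$\mathbb E_w\mathrm{KL}(P_0\|P_w)\ge\tfrac34\log(1/\alpha)-\log2\ge\tfrac14\log(1/\alpha).$$
This proves the first bound. For an $\varepsilon$-accurate method, apply the same argument with $\alpha=1/4$.

**Part (b).** Call $x$ *revealing* for $w$ if $\|x\|\le3$ and $|p(x)|>\tau^3$. At all other points, (4) gives $|f_w-f_0|\le Ca\tau^3\le\Delta$. Let $\delta_w=f_0-f_w$ at those points, and let $\delta_w=0$ at revealing points.

Run the method on $f_0$ and on $f_w+\delta_w$ with the same randomness. The two runs coincide unless the first makes a revealing query. By (10), the probability of this, averaged over $w$, is at most $CT/(d^2\tau^6)\le1/4$. By (11), for some $w$ the second run misses $w$ with probability at least $1/2$. This contradicts (9). ∎

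### 4.3 Polytopes with many vertices

The next theorem shows that the factor $\log m$ in Theorem 1(a) is needed together with the full power of $1/\varepsilon$, already for the expected error.

**Theorem 3.** *Let $h\le c$, $d\ge h^{-6}$, $\sigma\ge\varepsilon$, and*
$$(d\sigma/\varepsilon)^{12}\le m\le\exp(dh^6).$$
*There is a polytope $Q\subset B_2(R)$ with at most $m$ vertices such that, under Assumptions 1 and 2, both $T_Q(\varepsilon)$ and $T_Q(\varepsilon,1/4)$ are at least $c\,\mathcal T\log m$.*

*Proof.* For $w$ in the cube $\mathcal W=\{\pm d^{-1/2}\}^d$ take $A=I-ww^\top$, so that $p(x)=\langle w,x\rangle^2$. In this proof $\mathbb E_w$ is the uniform average over $\mathcal W$.

Put $T=\lfloor c_1\mathcal T\log m\rfloor$ for a small constant $c_1$, and put $M=m^{1/4}$. The assumptions give $T+1\le(d\sigma/\varepsilon)^2$, and hence
$$M(T+1)\sqrt{d/m}\le d^{-1/2}.\tag{12}$$
Both $d$ and $m$ are as large as we need, because $h\le c$.

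**Step 1: a clipped oracle.** For $\|x\|\le3$ define
$$\psi(x,t)=-\frac a\sigma\,\theta(\|x\|^2)\Big[\frac{t^2}{s(x)}+\eta\tau^2t\,\chi\Big(\frac{\|x\|^2-t^2}{\lambda(x)^2}\Big)\Big],$$
and put $\psi=0$ for $\|x\|>3$. Subtract the known function $f_0$ from an answer and divide by $\sigma$. By (8), the result is $\psi(x,\langle w,x\rangle)$ plus a standard normal variable.

Let $\mu(x,t)=\psi(x,\bar t)$, where $\bar t$ is the projection of $t$ onto $[-\tau^3,\tau^3]$. The *clipped oracle* uses $\mu$ in place of $\psi$.

For $|t|\le\tau^3$, the factor $\chi$ vanishes unless $\|x\|^2<\tau^2+2t^2\le3\tau^2$. Differentiating in $t$, we find that $\mu(x,\cdot)$ has Lipschitz constant at most
$$J(x)=\frac{C\varepsilon}\sigma\big(\tau\,\mathbf 1\{\|x\|\le3\}+\mathbf 1\{\|x\|\le2\tau\}\big).$$
Thus $J(x)\|x\|\le C\varepsilon\tau/\sigma$. The total variation of $\mu(x,\cdot)$ is at most $2\tau^3J(x)\le1$. Since $\mu(x,0)=0$, we also have $|\mu|\le1$.

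**Step 2: information under the cube prior.** Fix any method with $T$ calls. Its transcript $Y$ consists of the queries $x_1,\dots,x_T$, the normalized answers $z_1,\dots,z_T$, and the output $x_{T+1}$. Let $\bar P_w$ be the law of $Y$ under the clipped oracle, and let $\bar P=\mathbb E_w\bar P_w$. Then
$$\pi_Y(w):=\frac{d\bar P_w}{d\bar P}(Y)=\frac{e^{U_Y(w)}}{\mathbb E_{w'}e^{U_Y(w')}},\qquad U_Y(w)=\sum_{k=1}^T\Big(z_k\mu_k-\frac{\mu_k^2}2\Big),$$
where $\mu_k=\mu(x_k,\langle w,x_k\rangle)$.

Let $w^{(j)}$ be $w$ with coordinate $j$ reversed. For every $x$,
$$\sum_{j=1}^d\big(\mu(x,\langle w,x\rangle)-\mu(x,\langle w^{(j)},x\rangle)\big)^2\le\frac{4J(x)^2\|x\|^2}d\le\frac C{\mathcal T}.$$
Apply (A.4) to $\pi_Y$ and integrate with respect to $\bar P$. By (A.3) and (A.2),
$$I:=\int\mathbb E_w[\pi_Y\log\pi_Y]\,d\bar P\le\frac12\sum_{j=1}^d\mathbb E_w\mathrm{KL}(\bar P_w\|\bar P_{w^{(j)}})\le\frac{CT}{\mathcal T}\le Cc_1\log m.$$
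Since $t\log t\ge-1$, we have $\int\mathbb E_w[\pi_Y\mathbf 1\{\pi_Y>M\}]\,d\bar P\le(I+1)/\log M$. For small $c_1$ this gives
$$\int\mathbb E_w\min\{\pi_Y,M\}\,d\bar P\ge0.9.\tag{13}$$

**Step 3: choice of the vertices.** Let $\mathcal U$ consist of the functions on $\mathcal W$ of the form $\sum_k\gamma_k\mathbf 1_{H_k}$, where the $H_k$ are half-spaces and $\sum_k|\gamma_k|\le84T$. Draw $w_1,\dots,w_m$ independently and uniformly from $\mathcal W$, and let $\hat{\mathbb E}$ be their empirical average.

The map $u\mapsto\min\{e^u,M\}$ is $M$-Lipschitz. By (A.5), Markov's inequality and (12), some realization satisfies both
$$|\hat{\mathbb E}\mathbf 1_H-\mathbb E_w\mathbf 1_H|\le C\sqrt{d/m}\quad\text{for all half-spaces }H,\tag{14}$$
$$\hat{\mathbb E}\min\{e^u,M\}\ge\mathbb E_w\min\{e^u,M\}-Cd^{-1/2}\quad\text{for all }u\in\mathcal U.\tag{15}$$
Fix this realization and put $Q=\operatorname{conv}\{Rw_1,\dots,Rw_m\}$. This choice does not depend on the method. From now on the method is arbitrary and may use its knowledge of $Q$.

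**Step 4: transfer to the vertices.** Let $\mathcal E=\{\sum_k|z_k|\le20T\}$. Since $\mathbb E|z_k|\le2$, we have $\bar P(\mathcal E)\ge0.9$.

On the finite set $\mathcal W$, a function of $\langle w,x\rangle$ with supremum norm and total variation at most one is a combination of half-space indicators whose coefficients have absolute sum at most two. This applies to $\mu_k$ and to $\mu_k^2/2$. On $\mathcal E$, the function $U_Y$ is therefore such a combination with absolute sum at most $42T$. Consequently $|\log\mathbb E_we^{U_Y}|\le42T$ as well. The constant $1$ is the indicator of a half-space containing $\mathcal W$. Hence
$$\log\pi_Y\in\mathcal U\qquad\text{for }Y\in\mathcal E.\tag{16}$$

Let $\mathcal G_w$ be the event that $|\langle w,x_k\rangle|\le\tau^3$ for all $k\le T+1$ with $\|x_k\|\le3$. For fixed $\|x\|\le3$, Hoeffding's inequality and $\tau\ge2h$ give
$$\mathbb E_w\mathbf 1\{|\langle w,x\rangle|>\tau^3\}\le2e^{-d\tau^6/18}\le2m^{-3}.$$
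By (14) and (12), every transcript therefore satisfies $M\,\hat{\mathbb E}\mathbf 1\{Y\notin\mathcal G_w\}\le Cd^{-1/2}$. Combining this with (15) and (16), and using $\mathbb E_w\min\{\pi_Y,M\}\le1$ outside $\mathcal E$, we get
$$\hat{\mathbb E}\big[\pi_Y(w)\mathbf 1\{Y\in\mathcal G_w\}\big]\ge\mathbb E_w\min\{\pi_Y,M\}-\mathbf 1\{Y\notin\mathcal E\}-Cd^{-1/2}.$$
Integrate with respect to $\bar P$ and use (13):
$$\hat{\mathbb E}\,\bar P_w(\mathcal G_w)\ge0.8-Cd^{-1/2}>1/4.$$

With the same randomness, the true and clipped runs coincide up to the first point that violates the condition defining $\mathcal G_w$. This event thus has the same probability under both oracles. On $\mathcal G_w$ the output misses $w$, since $\tau^3\le1/4$. For some $i$, the method therefore misses $w_i$ on $f_{w_i}$ with probability above $1/4$. As $Rw_i\in Q$, (9) shows that it is neither $\varepsilon$-accurate nor $(\varepsilon,1/4)$-accurate. ∎

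### 4.4 The optimal rates

Combining Theorems 1–3 gives the results announced in the introduction. Note that $6/b\le3$.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $L=L_\beta=R=\sigma=1$. Let $\varepsilon\le c$ and $d\ge\varepsilon^{-6/b}$.*

1. *If $Q$ is $B_1(1)$ or $\Sigma(1)$, then $cd\varepsilon^{-\omega}\le T_Q(\varepsilon)\le Cd\varepsilon^{-\omega}\log d$. For $\beta\ge3$,*
$$\boxed{T_Q(\varepsilon)=\Theta\big(d\,\varepsilon^{-2-2/(\beta-1)}\big).}$$
2. *Let $(d/\varepsilon)^{12}\le m\le\exp(d\varepsilon^{6/b})$. Over polytopes $Q\subset B_2(1)$ with at most $m$ vertices,*
$$\boxed{\sup_QT_Q(\varepsilon)=\Theta\big(d\,\varepsilon^{-\omega}\log m\big).}$$
3. *If $\alpha\le e^{-d}$, then*
$$\boxed{T_{\mathbb R^d}(\varepsilon,\alpha)=\Theta\big(d\,\varepsilon^{-\omega}\log(1/\alpha)\big).}$$
4. *Let $Q$ be $B_1(1)$ or $\Sigma(1)$, let $\beta\ge3$, and let $Cd\varepsilon^{-\omega}\le T\le cd^2\varepsilon^{6/b}$. The supremum of the levels $\Delta$ at which some method with $T$ calls is $\varepsilon$-accurate is $\Theta(\varepsilon^{\beta/(\beta-1)})$.*

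## 5 Discussion and Further Work

The change of behavior at $\beta=3$ can be read from (5). The term that restores convexity is cubic, so its third derivative stays bounded as $\tau\to0$. Only smoothness above order three forces the informative ball to be wider than $\sqrt\varepsilon$.

We have not determined the complexity of the unconstrained problem for the expected error, which is the form in which [10] states its rate. There Theorem 2 is weaker than the known bound $d^2\varepsilon^{-2}$, and Theorem 3 stops at $\log m=dh^6$. With a budget near $d^2\varepsilon^{-\omega}$, a method can find a point whose correlation with $w$ exceeds $\tau^3$, and our hiding argument no longer applies. Corollary 1 does limit any improvement: in the stated regime, a method that uses $o(d^2\varepsilon^{-\omega})$ calls must fail with probability $e^{-o(d)}$ on some admissible function.

We have not optimized iteration complexity or running time. In particular, the method behind Theorem 1(b) keeps exponentially many weights. We also do not know whether the condition $d\ge h^{-6}$ is sharp, or whether the factor $\log d$ is needed on the $\ell_1$-ball for $2<\beta<3$.

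## 6 Conclusion

We constructed a convex, highly smooth function whose distant minimizer is determined by a slope that is hard to observe outside a small ball. In high dimension it shows that $2+\min\{1,2/(\beta-1)\}$ is the optimal accuracy exponent on the $\ell_1$-ball and the simplex, on worst-case polytopes in the stated range of sizes, and without constraints at failure probability at most $e^{-d}$. For $\beta\ge3$ this is the exponent of the kernel approximation.

# APPENDIX

## A Auxiliary Facts and Results

**Orlicz norms** [19, Chapters 2 and 3]. For $\mathbf e$ uniform on the sphere, $\|\langle\mathbf e,v\rangle\|_{\psi_2}\le C\|v\|/\sqrt d$. For arbitrary random variables, $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$. If $S\ge C\|X\|_{\psi_1}$, then
$$\mathbb Ee^{\gamma(X-\mathbb EX)}\le e^{\gamma^2S^2}\qquad\text{for }|\gamma|\le1/S.\tag{A.1}$$

**Divergences.** Let $P$ and $P'$ be the laws of a run when the answers have means $u(x)$ and $u'(x)$ and independent $N(0,\sigma^2)$ noise. The chain rule gives
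$$\mathrm{KL}(P\|P')=\frac1{2\sigma^2}\,\mathbb E_P\sum_{k=1}^T\big(u(x_k)-u'(x_k)\big)^2.\tag{A.2}$$
For any two laws and any event $\mathcal B$,
$$\mathrm{KL}(P\|P')\ge P(\mathcal B)\log\frac1{P'(\mathcal B)}-\log2,\qquad\mathrm{KL}(P\|P')\ge\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2.\tag{A.3}$$

**Logarithmic Sobolev inequality** [7, Theorem 5.1]. For $w$ uniform on the discrete cube and $\pi\ge0$ with $\mathbb E\pi=1$,
$$\mathbb E[\pi\log\pi]\le\frac12\sum_{j=1}^d\mathbb E\Big(\sqrt{\pi(w)}-\sqrt{\pi(w^{(j)})}\Big)^2.\tag{A.4}$$

**Uniform deviations.** Let $\hat{\mathbb E}$ be the average over $m$ independent copies of a random vector $w\in\mathbb R^d$ with finite support. Let $\mathcal U_B$ be $B$ times the absolutely convex hull of the half-space indicators, and let $\Phi:\mathbb R\to\mathbb R$ be $M$-Lipschitz. Then
$$\mathbb E\sup_H|(\mathbb E_w-\hat{\mathbb E})\mathbf 1_H|\le C\sqrt{\frac dm},\qquad\mathbb E\sup_{u\in\mathcal U_B}(\mathbb E_w-\hat{\mathbb E})\Phi(u)\le CMB\sqrt{\frac dm}.\tag{A.5}$$
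Indeed, half-spaces have VC dimension $d+1$, so their absolute Rademacher average is at most $C\sqrt{d/m}$ [19, Section 8.3]. Taking the absolutely convex hull does not change this average. Symmetrization and the contraction principle [7, Chapter 11] give (A.5). Both suprema are nonnegative, the second because $0\in\mathcal U_B$.

## B Proof of Theorem 1

We use throughout that $\sigma/h\ge LR^2\ge\varepsilon$ and that $\|\nabla f\|\le4LR$ on $B_2(3R)$.

### B.1 Parts (a) and (b)

In part (a), let $V$ consist of the $m$ given points. In part (b), let $V$ be $2R$ times a $1/2$-net of the unit sphere. Then we can take $m=|V|\le5^d$, and $\operatorname{conv}V\supset B_2(R)$. In both cases $V\subset B_2(2R)$, and $\operatorname{conv}V$ contains a solution $x^*$.

For $k=1,\dots,n$ put
$$p_k(v)\propto\exp\Big(-\gamma\sum_{j<k}\langle g_j,v\rangle\Big),\qquad x_k=\sum_{v\in V}p_k(v)\,v,\qquad g_k=g(x_k),$$
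where $p_k$ is a probability vector on $V$ and $g$ is estimator (2). Return $\hat x=\frac1n\sum_kx_k$.

The difference quotient in (2) has $\psi_2$-norm at most $C(LR+\sigma/\rho)\le C\sigma/(hR)$. Conditionally on the past, for every $\|u\|\le4R$, the variable $\langle g_k,u\rangle$ therefore has $\psi_1$-norm at most $C\sqrt d\,\sigma/h$. The same holds if $u$ is random and conditionally independent of $g_k$. So (A.1) applies with $S=C\sqrt d\,\sigma/h\ge\varepsilon$. Choose
$$\gamma=\frac\varepsilon{8S^2}\le\frac1S,\qquad n=\Big\lceil\frac{64S^2\log(2m/\alpha)}{\varepsilon^2}\Big\rceil.$$

Define
$$W_k=\frac1m\sum_{v\in V}\exp\Big(\gamma\sum_{j\le k}\langle g_j,x_j-v\rangle\Big),\qquad Z=\sum_{k=1}^n\langle\bar g_k-g_k,x_k-x^*\rangle,$$
where $\bar g_k$ is the conditional mean of $g_k$. We have $W_0=1$ and
$$\frac{W_k}{W_{k-1}}=\sum_vp_k(v)\,e^{\gamma\langle g_k,x_k-v\rangle}.$$
For an independent $v\sim p_k$, the exponent has conditional mean zero. Thus (A.1) gives $\mathbb EW_n\le e^{n\gamma^2S^2}$. It also gives $\mathbb Ee^{\gamma Z}\le e^{n\gamma^2S^2}$.

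Since $x^*\in\operatorname{conv}V$, we have $\gamma\sum_k\langle g_k,x_k-x^*\rangle\le\log(mW_n)$. Lemma 1 and convexity yield
$$f(\hat x)-f^*\le\frac\varepsilon2+\frac{\log(mW_n)}{\gamma n}+\frac Zn.$$
By Markov's inequality, with probability at least $1-\alpha$ each of the last two terms is at most
$$\frac{\log(2m/\alpha)}{\gamma n}+\gamma S^2\le\frac\varepsilon4.$$
The method makes $2n\le C\,\mathcal T\log(m/\alpha)$ calls. For the expected error, take $\alpha=1/4$ and use $\mathbb EZ=0$ and $\mathbb E\log W_n\le n\gamma^2S^2$.

### B.2 Part (c)

Let $V$ be the set of vertices of $Q$, so that $m=|V|\le2d$. Let $K$ be a kernel of order $l$ and put $\nu=c_0h$. For $x\in Q$ and $v\in V$ consider
$$\zeta=K(r)\,\frac{\tilde f(x+\nu rv)-\tilde f(x-\nu rv)}{2\nu}.$$
By Taylor's formula,
$$|\mathbb E\zeta-\langle\nabla f(x),v\rangle|\le C\big(L_\beta R^\beta\nu^{\beta-1}+\Delta/\nu\big)\le\varepsilon/4,$$
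if we first choose $c_0$ small and then require $\Delta\le c\varepsilon h$. Also $\mathbb E\zeta^2\le S^2$ with $S=C\sigma/h\ge\varepsilon$.

Put $\gamma=\varepsilon/(48S^2\sqrt m)$ and $\Gamma=1/(4\gamma\sqrt m)=12S^2/\varepsilon$. Let $\bar\zeta$ be the projection of $\zeta$ onto $[-\Gamma,\Gamma]$. This changes the mean by at most $S^2/\Gamma=\varepsilon/12$, so
$$|\mathbb E\bar\zeta-\langle\nabla f(x),v\rangle|\le\varepsilon/3.\tag{B.1}$$

For a probability vector $p$ on $V$ write $u(v)=p(v)+1/m$, so that $\sum_vu(v)=2$. The Bregman divergence of $-2\sum_v\sqrt{u(v)}$ is
$$D(p',p)=\sum_v\frac{\big(\sqrt{u'(v)}-\sqrt{u(v)}\big)^2}{\sqrt{u(v)}}.$$
Start from the uniform vector $p_1$. Step $k=1,\dots,n$ is as follows.

1. Set $x_k=\sum_vp_k(v)v$, and draw $v_k=v$ with probability $u_k(v)/2$.
2. Compute $\bar\zeta_k$ at $(x_k,v_k)$. Let $\ell_k\in\mathbb R^V$ equal $2\bar\zeta_k/u_k(v_k)$ at $v_k$ and zero elsewhere.
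3. Let $p_{k+1}$ minimize $\gamma\langle\ell_k,p\rangle+D(p,p_k)$ over probability vectors.

The method returns the average $\hat x$ of the points $x_k$.

Let $p^*$ represent a solution $x^*$ as a convex combination of vertices. Optimality of $p_{k+1}$ gives
$$\langle\ell_k,p_k-p^*\rangle\le\frac{D(p^*,p_k)-D(p^*,p_{k+1})}\gamma+\Big[\langle\ell_k,p_k-p_{k+1}\rangle-\frac{D(p_{k+1},p_k)}\gamma\Big].$$
To bound the bracket, put $y=\sqrt{u_k(v_k)}$, $t=\sqrt{u_{k+1}(v_k)}-y$ and $\ell=2\bar\zeta_k/y^2$. Since $y\ge m^{-1/2}$ and $|\bar\zeta_k|\le\Gamma$, we have $|\ell|\le1/(2\gamma y)$. The bracket is therefore at most
$$-2\ell yt-\ell t^2-\frac{t^2}{\gamma y}\le-2\ell yt-\frac{t^2}{2\gamma y}\le2\gamma\ell^2y^3=\frac{8\gamma\bar\zeta_k^2}y.$$
Its conditional mean is at most $4\gamma S^2\sum_v\sqrt{u_k(v)}\le4\gamma S^2\sqrt{2m}\le\varepsilon/8$.

Moreover, $D(p^*,p_1)\le2\sqrt{2m}$. Convexity, (B.1) and $\|p_k-p^*\|_1\le2$ now give
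$$\mathbb Ef(\hat x)-f^*\le\frac{2\varepsilon}3+\frac\varepsilon8+\frac{2\sqrt{2m}}{\gamma n}.$$
This is at most $\varepsilon$ for $n=\lceil16\sqrt{2m}/(\gamma\varepsilon)\rceil$. The number of calls is $2n\le CmS^2/\varepsilon^2\le C\,\mathcal T$. ∎
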